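# How Many Winners Can a Local Briber Choose From?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local distance constrained bribery, a briber may move every ballot by distance at most $\delta$. Earlier work fixes a voting rule and studies the complexity of the briber's problem. We ask whether a rule can be designed so that the briber always has few possible winners to choose from. Call the largest number of winners reachable from one profile the *exposure* of the rule. We consider single-winner rules with $n$ voters and $m$ alternatives.

For the maximum displacement distance and $m\ge\delta+2$, every unanimous rule has exposure at least $\delta+1$, and only dictatorships attain this value. Our main result is that, for this distance and $n$ a prime power, the least exposure of an anonymous Pareto efficient rule is exactly $\min\{m,n\delta+1\}$. Both results also hold for the swap distance with $\delta=1$. For every $n\ge m^4/2$, prime power or not, we show that each anonymous Pareto efficient rule has a profile from which one adjacent swap per voter can elect any alternative.

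## 1 Introduction

| Rules | Maximum displacement | Swap, $\delta=1$ (footrule, $\delta\in\{2,3\}$) | Results |
|---|---|---|---|
| Unanimous | $\delta+1$, by dictatorships only (if $m\ge\delta+2$) | $2$, by dictatorships only (if $m\ge3$) | Theorem 4 |
| Anonymous and Pareto efficient, $n$ a prime power | $\min\{m,n\delta+1\}$ | $\min\{m,n+1\}$ | Theorems 2 and 8 |
| Anonymous and Pareto efficient, $n\ge m^4/2$ | $m$ | $m$ | Theorem 10 |

*Table 1: The least possible exposure of a single-winner rule in each class.*

A voting rule turns the rankings of many agents into one decision, and an outsider who cares about that decision may try to change the rankings. Often only small changes are available, since a voter who would exchange two neighboring alternatives may refuse to submit a ballot that she plainly does not believe. Dey [Dey19] modeled this by the Local Distance Constrained Bribery problem, in which each ballot may be replaced by any ballot within distance $\delta$ of it. He showed that the problem is NP-complete for many common rules, frequently already for $\delta=1$.

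The standard reason to look for computational barriers in voting is that no reasonable rule prevents the attack outright. For manipulation, this is the Gibbard–Satterthwaite theorem [Gib73, Sat75]. For local bribery, no such theorem seems to be known, and the choice of rule does matter. Suppose each voter accepts one adjacent swap. Under a dictatorship, the briber can elect only the dictator's first or second choice, however many voters and alternatives there are. This protection comes from locality, since an unrestricted briber would simply buy the dictator's whole ballot.

This leads to our question. *Can a rule that treats voters equally also confine a local briber to a short list of winners, and how short can the list be?*

### 1.1 Contribution

We call the set of alternatives that a local briber can elect from a profile its *menu*. The *exposure* of a rule is the size of its largest menu. Table 1 lists our exact results, all for single-winner rules.

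- For the maximum displacement distance and $m\ge\delta+2$, the unanimous rules of least exposure are exactly the dictatorships (Theorem 4).
- A simple anonymous Pareto efficient rule has exposure at most $n\delta+1$ (Theorem 2).
- For the maximum displacement distance, every anonymous Pareto efficient rule has exposure at least $\min\{m,q\delta+1\}$, where $q$ is any prime power dividing $n$ (Theorem 8). So the simple rule is optimal when $n$ is a prime power.
- For every $n$, one swap per voter gives such a rule exposure at least $\min\{m,\lfloor(2n)^{1/4}\rfloor\}$ (Theorem 10).

For example, take any anonymous Pareto efficient rule for 101 voters and 102 alternatives. There is a profile from which a briber can elect whichever alternative she likes, with at most one adjacent swap per voter. With 103 alternatives, some such rule has no profile of this kind.

The lower bounds do not assume neutrality, monotonicity, or efficient computability. On the other hand, exposure $\delta+2$ is achievable if we drop anonymity or weaken Pareto efficiency to unanimity (Observation 3).

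We do not determine the optimum for all $n$ and $m$ when $n$ is not a prime power. For the swap and footrule distances with larger $\delta$ and a prime power $n$, our bounds differ by a factor of $O(\sqrt\delta)$.

### 1.2 Related Work

Faliszewski et al. [FHH09] began the complexity study of bribery, and Elkind et al. [EFS09] attached prices to swaps. Obraztsova and Elkind [OE12] considered manipulators who stay close to their true rankings. Bribery under distance bounds was studied by Dey [Dey19], Yang et al. [YSG19], and Baumeister et al. [BHR19]. Anand and Dey [AD19] studied a related manipulation problem. These papers analyze given rules, whereas we optimize over rules.

Our closest predecessors are in topological social choice. Chichilnisky [Chi82] proved that preferences forming a sphere admit no continuous, anonymous, and unanimous aggregation, a fact that Eckmann [Eck54] had found in another context. Baigent [Bai87] proved a discrete impossibility for a proximity preservation axiom. Baryshnikov [Bar93] and Rajsbaum and Raventós-Pujol [RR22] derived Arrow's theorem topologically. Theorem 4 is an impossibility in this tradition. Theorem 8 goes further and measures the unavoidable instability as a function of the number of voters.

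Bounding the number of outputs under small perturbations by covering theorems is a central idea in list replicable learning [DPVV23, BHH+26]. Prime powers appear as obstructions to symmetry breaking in Vassiliev's work on root finding [Vas92] and in the renaming lower bound of Castañeda and Rajsbaum [CR10]. Our proofs use induction by merging two voters [Sen01], acyclic carriers [Mun84], and the KKM lemma [KKM29]. Lemma 6 is modeled on Steenrod's reduced powers [SE62], but we prove it directly.

Section 2 gives the definitions. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

Write $[k]=\{1,\dots,k\}$. The set of alternatives is $\mathcal A=[m]$, where $m\ge2$. A *preference*, or *ballot*, is a linear order on $\mathcal A$, and $\mathcal L(\mathcal A)$ is the set of preferences. The position of $a$ in $\sigma$ is $\mathrm{pos}(a,\sigma)$, and $\mathrm{top}(\sigma)$ is the alternative in position 1.

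A *voting rule* for $n$ voters is a map $r:\mathcal L(\mathcal A)^n\to\mathcal A$, and its arguments are *profiles*. An alternative $a$ *dominates* $b$ if every voter prefers $a$ to $b$. A rule is

- **anonymous** if reordering the ballots never changes the winner;
- **Pareto efficient** if it never elects a dominated alternative;
- **unanimous** if $r(\sigma,\dots,\sigma)=\mathrm{top}(\sigma)$ for all $\sigma$;
- a **dictatorship** if it always elects the top alternative of one fixed voter.

### 2.2 Distance Functions and Exposure

We use the three distances of [Dey19].

- The **swap distance** between $\sigma$ and $\tau$ is the number of pairs that they order differently.
- The **footrule distance** is $\sum_a|\mathrm{pos}(a,\sigma)-\mathrm{pos}(a,\tau)|$.
- The **maximum displacement distance** is $\max_a|\mathrm{pos}(a,\sigma)-\mathrm{pos}(a,\tau)|$.

They satisfy $2d_{\max}\le d_{\mathrm{foot}}\le 2d_{\mathrm{swap}}$. Footrule balls of radius 2 or 3 coincide with swap balls of radius 1.

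**Definition 1 (Menu and exposure).** Fix a distance $d$ and an integer $\delta\ge1$. The *menu* of a profile $P=(\sigma_i)_{i\in[n]}$ under $r$ is
$$M(P)=\{r(\tau_1,\dots,\tau_n): d(\sigma_i,\tau_i)\le\delta\text{ for all }i\in[n]\}.$$
The *exposure* of $r$ is $\max_P|M(P)|$.

Thus $c\in M(P)$ exactly when $(\mathcal A,P,c,\delta)$ is a yes instance of Local Distance Constrained Bribery.

Our rules include their tie-breaking. Suppose instead that an anonymous rule returns a set of co-winners which always contains an undominated alternative. Choosing the smallest undominated co-winner gives an anonymous Pareto efficient rule. So Theorems 8 and 10 also bound the number of alternatives that can be made co-winners. This covers all rules considered in [Dey19], because under each of them an alternative that dominates a co-winner is a co-winner.

## 3 Rules with Small Exposure

Let $r_{\min}$ elect the smallest alternative that some voter ranks first. This rule is anonymous and Pareto efficient.

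**Theorem 2.** *The exposure of $r_{\min}$ is at most $\min\{m,n\delta+1\}$ for the maximum displacement and swap distances. It is at most $\min\{m,n\lfloor\delta/2\rfloor+1\}$ for the footrule distance.*

*Proof.* By the inequalities between the distances, it suffices to treat maximum displacement. Let $T_i$ be the set of alternatives in the first $\delta+1$ positions of ballot $i$. Put $t_i=\max T_i$ and $t=\min_i t_i$.

After the bribery, the top alternative of voter $i$ lies in $T_i$. Hence the winner lies in some $T_i$ and is at most $t$. It therefore belongs to $\{t\}\cup\bigcup_i(T_i\setminus\{t_i\})$, which has at most $n\delta+1$ elements. ∎

The dependence on $n$ disappears if either axiom is relaxed.

**Observation 3.** *For each of the three distances, the following rules have exposure at most $\delta+2$.*

1. *The anonymous and unanimous rule that elects the common top alternative if all voters have the same one, and elects alternative 1 otherwise.*
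2. *The Pareto efficient rule that elects alternative 1 if it is undominated, and elects the top alternative of voter 1 otherwise.*

*Proof.* Both rules elect either alternative 1 or the reported top alternative of voter 1. The latter takes at most $\delta+1$ values. ∎

## 4 Impossibility Results

### 4.1 Only Dictatorships Have the Least Exposure

**Theorem 4.** *Let $m\ge\delta+2$. For the maximum displacement distance, a unanimous rule has exposure at least $\delta+1$, with equality if and only if it is a dictatorship. The same holds for the swap distance when $\delta=1$.*

*Proof.* At a profile of identical ballots, unanimity puts the first $\delta+1$ alternatives on the menu. A dictatorship has exposure exactly $\delta+1$. It remains to show that a unanimous rule $r$ whose menus have size at most $\delta+1$ is a dictatorship.

Put $k=\delta+2$. A *cell* $H$ is the set of all preferences that agree with a given one in positions $k+1,\dots,m$. Let $T$ be the set of alternatives in their first $k$ positions, and let $\mathrm{low}(\sigma)$ be the alternative in position $k$ of $\sigma$. Call two preferences *close* if their distance is at most $\delta$. In both cases of the theorem,
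$$\sigma,\tau\in H\text{ are close}\iff \mathrm{top}(\sigma)\ne\mathrm{low}(\tau)\text{ and }\mathrm{top}(\tau)\ne\mathrm{low}(\sigma).\tag{1}$$

*Step 1: control of a cell.* Suppose that, for some ballots $P_{-i}$ of the voters other than $i$, we have $r(\sigma,P_{-i})=\mathrm{top}(\sigma)$ for all $\sigma\in H$. We show that this then holds for all $P_{-i}$, in which case we say that $i$ *controls* $H$.

For $\sigma\in H$, the menu of $(\sigma,P_{-i})$ contains $T\setminus\{\mathrm{low}(\sigma)\}$, and hence equals this set. Let $P'_{-i}$ differ from $P_{-i}$ by one adjacent swap. For $b\in T\setminus\{\mathrm{top}(\sigma)\}$, moving $b$ to position $k$ in $\sigma$ gives a close preference $\sigma'$. Thus
$$r(\sigma,P'_{-i})\in M(\sigma',P_{-i})=T\setminus\{b\}.$$
This holds for every such $b$, so $r(\sigma,P'_{-i})=\mathrm{top}(\sigma)$. Adjacent swaps connect all choices of $P_{-i}$, which proves the claim.

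Two different voters cannot both control cells, since they could submit ballots from those cells with different top alternatives. So $r$ is a dictatorship as soon as every cell is controlled by someone.

*Step 2: two voters.* Fix a cell $H$ and let $\sigma,\tau\in H$. Take any $b\in T$ other than their top alternatives, and move $b$ to position $k$ in both ballots. By (1), both new ballots are close to every preference in $H$ that has $b$ in position $k$. By unanimity, the menu of the new profile is $T\setminus\{b\}$, and this menu contains $r(\sigma,\tau)$. Such a $b$ exists because $k\ge3$. Hence
$$r(\sigma,\tau)\in\{\mathrm{top}(\sigma),\mathrm{top}(\tau)\}.\tag{2}$$

Label $T$ by the integers modulo $k$ in any way. Let $\rho_a\in H$ begin with $a\succ a+1\succ\dots\succ a-1$, and let $\bar\rho_a\in H$ begin with the reverse of this list. By (1), $\rho_a$ is close to $\bar\rho_b$ exactly when $a\ne b$.

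Call a profile $(\rho_a,\rho_b)$ with $a\ne b$ a *contest*. Suppose each voter wins some contest, say $r(\rho_a,\rho_b)=a$ and $r(\rho_{a'},\rho_{b'})=b'$. If $a\ne b'$, then both contests are reachable from $(\bar\rho_{b'},\bar\rho_a)$. So is $(\rho_c,\rho_c)$ for every $c\in T\setminus\{a,b'\}$. This menu would contain all of $T$, so in fact $a=b'$.

This applies to every pair of contests won by different voters, so all contests have the same winning alternative. That contradicts (2), because $k\ge3$. Therefore one voter wins every contest. Suppose it is voter 1.

By (1), each $\tau\in H$ is close to some $\rho_b$. Hence $M(\bar\rho_y,\tau)=T\setminus\{y\}$ for each $y\in T$. It follows that, for $\sigma,\tau\in H$,
$$r(\sigma,\tau)\ne y\quad\text{whenever $\sigma$ is close to }\bar\rho_y.\tag{3}$$
Taking $y=\mathrm{low}(\sigma)$ gives $r(\sigma,\tau)\ne\mathrm{low}(\sigma)$. By (2), voter 1's top alternative therefore wins whenever $\tau$ reverses $\sigma$ on $T$. This conclusion does not mention the labeling, so the same voter wins the contests for every labeling.

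Every $\sigma\in H$ equals $\rho_a$ for some labeling. Then (2) and (3) give $r(\sigma,\tau)=\mathrm{top}(\sigma)$. By Step 1, voter 1 controls $H$. As $H$ was arbitrary, $r$ is a dictatorship.

*Step 3: induction.* The case $n=1$ is unanimity, so let $n\ge3$. The rule $r(\sigma,\sigma,\sigma_3,\dots,\sigma_n)$ for $n-1$ voters satisfies the hypotheses, so it has a dictator. If the dictator is one of the voters $3,\dots,n$, then she controls every cell for $r$ by Step 1.

Otherwise, fix $\sigma_3,\dots,\sigma_n$. The resulting rule for voters 1 and 2 is unanimous and has menus of size at most $\delta+1$. It has a dictator by Step 2, and she controls every cell for $r$ by Step 1. ∎

### 4.2 The Optimal Exposure for a Prime Power Number of Voters

The plan is to apply Sperner's lemma, in algebraic form, to a simplex whose vertices are $k$ alternatives. We assign profiles to each face so that Pareto efficiency forces the winner into that face.

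The difficulty is that a direct assignment makes a single ballot vary in $k-1$ directions at once. Anonymity lets us share these directions among the voters. When $q$ is a power of a prime $p$, the identity $x^q-y^q=(x-y)^q$ modulo $p$ allows $q$ voters with $t$ directions each to supply $qt$ directions.

Fix $k\ge2$, and consider preferences on $[k]$, with arithmetic modulo $k$. For nonempty $S\subseteq[k]$, put
$$X_S=\{\sigma:\ \sigma\text{ ranks }a-1\text{ above }a\text{ for every }a\notin S\}.$$
These sets grow with $S$. The only member of $X_{\{a\}}$ is $\rho_a=(a\succ a+1\succ\dots\succ a-1)$. If all ballots lie in $X_S$, then every $a\notin S$ is dominated. Thus
$$\text{a Pareto efficient rule elects a member of $S$ whenever all ballots lie in }X_S.\tag{4}$$

Identify a preference with its vector of positions. The convex hull $\Pi$ of these vectors is the *permutohedron*. Its faces correspond to ordered partitions $(B_1,\dots,B_s)$ of $[k]$. Such a face has dimension $k-s$, and its vertices are the preferences that list $B_1$ first, then $B_2$, and so on [Zie95]. Let $\Pi_S$ be the complex of faces all of whose vertices lie in $X_S$.

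**Lemma 5.** *The complex $\Pi_S$ is contractible for every nonempty $S\subseteq[k]$.*

*Proof.* The set $O=\{v\in\Pi: v_{a-1}<v_a\text{ for all }a\notin S\}$ is convex, and it contains $\rho_a$ for $a\in S$. A face belongs to $\Pi_S$ exactly when, for every $a\notin S$, it puts $a-1$ in a strictly earlier block than $a$.

Subdivide $\Pi$ barycentrically. Coordinate $a$ of the barycenter of a face is the average position of the block containing $a$. Let $v$ lie in the open simplex of a chain of faces $F_0\subset\dots\subset F_j$. The blocks of each $F_i$ are unions of consecutive blocks of $F_0$. Hence $v_a<v_b$ exactly when $F_0$ puts $a$ in an earlier block than $b$. So $v\in O$ if and only if $F_0\in\Pi_S$, which holds if and only if some $F_i\in\Pi_S$.

Thus $O$ is the union of the open simplices that have a vertex in the subdivision of $\Pi_S$, which is a full subcomplex. Shrinking the barycentric coordinates of the other vertices to zero is a deformation retraction of $O$ onto $\Pi_S$. ∎

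We now set up the algebra. Fix a prime $p$. All vector spaces are over $\mathbb F_p$.

A *carried complex* is a chain complex $D$ in nonnegative degrees with two pieces of additional data. The first is a linear map $\varepsilon:D_0\to\mathbb F_p$ with $\varepsilon\partial=0$, extended by zero to positive degrees. The second is a subcomplex $D(S)$ for each nonempty $S\subseteq[k]$. A *morphism* $D\to D'$ is a chain map that preserves $\varepsilon$ and sends each $D(S)$ into $D'(S)$.

For a finite set $S$, let $C(S)$ be the chain complex of the simplex on $S$. Its degree $j$ part is the $(j+1)$-st exterior power of the space with basis $(x_a)_{a\in S}$. It has the usual alternating boundary, and $\varepsilon(x_a)=1$. Let $C^t(S)$ be its part in degrees at most $t$. Every map of sets induces a chain map on these complexes. We write $C$ and $C^t$ for the carried complexes $C([k])$ and $C^t([k])$.

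For a chain complex $D$, let $\mathrm{Sym}(D)$ be the polynomial algebra on its even part tensored with the exterior algebra on its odd part. Odd elements square to zero, also when $p=2$. The *degree* of a product is the sum of the degrees of its factors. The boundary extends by
$$\partial(uv)=(\partial u)v+(-1)^{\deg u}u\,\partial v.$$
Let $\mathrm{Sym}^n(D)$ be the subcomplex spanned by products of $n$ elements of $D$. If $D$ is carried, then so is $\mathrm{Sym}^n(D)$, with subcomplexes $\mathrm{Sym}^n(D(S))$ and with $\varepsilon$ extended multiplicatively. Morphisms induce morphisms on $\mathrm{Sym}^n$, and multiplication is a morphism $\mathrm{Sym}^a(\mathrm{Sym}^b(D))\to\mathrm{Sym}^{ab}(D)$.

**Lemma 6.** *For every $t\ge1$ and every power $q$ of $p$, there is a morphism $C^{qt}\to\mathrm{Sym}^q(C^t)$.*

*Proof.* It suffices to treat $q=p$. The general case follows by induction, using the composition
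$$C^{pqt}\to\mathrm{Sym}^p(C^{qt})\to\mathrm{Sym}^p(\mathrm{Sym}^q(C^t))\to\mathrm{Sym}^{pq}(C^t).$$

Write $\langle j\rangle=\{0,\dots,j\}$. For $0\le i\le j$, let $f_i:\langle j-1\rangle\to\langle j\rangle$ be the increasing injection that misses $i$. For $1\le i\le j$, let $g_i:\langle j\rangle\to\langle j-1\rangle$ be the nondecreasing surjection that identifies $i-1$ and $i$. We use the same letters for the induced maps.

For $0\le j\le pt$, we construct $c_j\in\mathrm{Sym}^p(C^t(\langle j\rangle))$ of degree $j$ such that
$$c_0=x_0^p,\qquad \partial c_j=b_j:=\sum_{i=0}^j(-1)^if_i(c_{j-1})\quad(j\ge1).\tag{5}$$
The required morphism then sends the simplex $a_0<\dots<a_j$ to the image of $c_j$ under $i\mapsto a_i$.

*A change of basis.* Put $u_i=x_i-x_{i-1}$. For nonempty $U\subseteq[j]$, put
$$z_U=\bigwedge_{i\in U}u_i,\qquad y_U=x_0\wedge z_U,$$
with the factors in increasing order. Then $\deg z_U=|U|-1$ and $\deg y_U=|U|$. Moreover, $\partial y_U=z_U$ and $\partial z_U=0$. A basis of $C^t(\langle j\rangle)$ consists of $x_0$, the $y_U$ with $|U|\le t$, and the $z_U$ with $|U|\le t+1$. The basis elements other than $x_0$ span $\ker\varepsilon$.

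Let $K_j=\mathrm{Sym}^p(\ker\varepsilon)$. For $j\ge1$, let $N_j$ be the subcomplex of $K_j$ spanned by the monomials in the $y_U$ and $z_U$ whose index sets together cover $[j]$. The map $g_i$ fixes $x_0$, kills $u_i$, and renumbers the other $u_l$. So it kills the monomials in which some index set contains $i$, and it sends the other monomials to distinct monomials. Consequently,
$$N_j=K_j\cap\ker g_1\cap\dots\cap\ker g_j.\tag{6}$$

*Claim. For $1\le j\le pt$, every cycle of degree $j-1$ in $N_j$ is a boundary in $N_j$.*

The *type* of a monomial is the family $(n_U)$, where $n_U$ counts its factors equal to $y_U$ or $z_U$. The boundary preserves types, so $N_j$ is the direct sum of one subcomplex for each type. Consider a type that has a monomial of degree $j-1$. If all its index sets had size $t+1$, that degree would be $pt>j-1$. So there is a set $U$ with $|U|\le t$ and $n_U>0$.

Suppose first that $n_U<p$. Let $h$ be the derivation of degree $+1$ that sends $z_U$ to $y_U$ and kills all other generators. Then $\partial h+h\partial$ is the derivation that fixes $y_U$ and $z_U$ and kills all other generators. On our subcomplex it is multiplication by $n_U$, which is nonzero in $\mathbb F_p$. Since $h$ preserves types, every cycle $w$ of this type is the boundary of $n_U^{-1}h(w)\in N_j$.

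Suppose next that $n_U=p$. The covering condition gives $U=[j]$, so every monomial of this type has degree at least $p(j-1)$. This forces $j=1$. The only monomial of degree zero is then $u_1^p=\partial(y_{\{1\}}u_1^{p-1})$. This proves the claim.

*Construction of $c_j$.* We choose $c_j\in N_j$ by induction on $j\ge1$. By the claim, it is enough to check that $b_j$ is a cycle in $N_j$. For $j=1$, we have
$$b_1=x_1^p-x_0^p=u_1^p\in N_1.$$

Let $j\ge2$. By (5) for $j-1$, the terms of $\partial b_j$ cancel in pairs, as in the proof that $\partial^2=0$ on a simplex. Also $b_j\in K_j$, because each $f_i$ preserves $\ker\varepsilon$.

Now fix $i\in[j]$. Both $g_if_{i-1}$ and $g_if_i$ are the identity, so the corresponding two terms of $g_i(b_j)$ cancel. For any other $l$, the map $g_if_l$ identifies two consecutive elements of $\langle j-1\rangle$. It therefore factors through some $g_{i'}$, which kills $c_{j-1}$ by (6). Hence $g_i(b_j)=0$, and (6) gives $b_j\in N_j$. ∎

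**Lemma 7.** *Let $q$ be a prime power and let $2\le k\le qt+1$. Let $r$ be an anonymous Pareto efficient rule for $q$ voters and alternatives $[k]$. There are faces $F_1,\dots,F_q$ of $\Pi$, each of dimension at most $t$, such that every alternative wins at some profile whose $i$-th ballot is a vertex of $F_i$ for all $i$.*

*Proof.* Let $q$ be a power of $p$. Let $D$ be the cellular chain complex of the faces of $\Pi$ of dimension at most $t$, with $\varepsilon=1$ on vertices. Let $D(S)$ be spanned by those faces that lie in $\Pi_S$. We construct morphisms
$$C=C^{qt}\longrightarrow\mathrm{Sym}^q(C^t)\xrightarrow{\ \mathrm{Sym}^q(\theta)\ }\mathrm{Sym}^q(D)\xrightarrow{\ \varphi\ }C.$$
The first comes from Lemma 6.

We define $\theta:C^t\to D$ by induction on degree, starting with $\theta(x_a)=\rho_a$. Let $e_S$ be the simplex with vertex set $S$, and suppose its dimension $j$ lies in $[t]$. The chain $\theta(\partial e_S)$ is a cycle in $\Pi_S$, and $\varepsilon$ vanishes on it. By Lemma 5, it is the boundary of a $j$-chain in $\Pi_S$. We take that chain as $\theta(e_S)$.

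The complex $\mathrm{Sym}^q(D)$ has a basis of monomials $\mu=F_1\cdots F_q$, one for each multiset of $q$ faces in which no face of odd dimension is repeated. Let $W(\mu)$ be the set of winners of the profiles obtained by choosing one vertex from each factor. This set is well defined because $r$ is anonymous. If a monomial $\nu$ occurs in $\partial\mu$, then $W(\nu)\subseteq W(\mu)$.

We define $\varphi(\mu)\in C(W(\mu))$ by induction on degree. In degree zero, $W(\mu)$ consists of one alternative $a$, and we put $\varphi(\mu)=x_a$. In positive degree, $\varphi(\partial\mu)$ is a cycle in the simplex on $W(\mu)$, and $\varepsilon$ vanishes on it. We take for $\varphi(\mu)$ a chain in that simplex with this boundary. If all factors of $\mu$ lie in $\Pi_S$, then $W(\mu)\subseteq S$ by (4). Thus $\varphi$ is a morphism.

Every morphism $\chi:C\to C$ is the identity. Indeed, $\chi(e_S)$ lies in the top degree of $C(S)$, so it is a multiple of $e_S$. The multiplier is 1 on vertices, because $\chi$ preserves $\varepsilon$. The relation $\partial\chi=\chi\partial$ then gives multiplier 1 in every degree.

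In particular, $e_{[k]}$ lies in the image of $\varphi$. So $\varphi(\mu)\ne0$ for some monomial $\mu$ of degree $k-1$. Since $\varphi(\mu)\in C(W(\mu))$, this forces $W(\mu)=[k]$. ∎

We can now prove the main lower bound.

**Theorem 8.** *Let $r$ be an anonymous Pareto efficient rule for $n$ voters, let $q$ be a prime power dividing $n$, and let $t\ge1$ be an integer. The exposure of $r$ is at least $\min\{m,qt+1\}$ in each of the following cases:*

1. *the maximum displacement distance with $\delta\ge t$;*
2. *the swap distance with $\delta\ge t(t+1)/2$;*
3. *the footrule distance with $\delta\ge t(t+1)$.*

*Proof.* Put $k=\min\{m,qt+1\}$. Define a rule for $q$ voters and alternatives $[k]$ as follows. Append $k+1,\dots,m$ to each ballot, make $n/q$ copies of each ballot, and apply $r$. The appended alternatives are dominated, so the winner lies in $[k]$. The new rule is anonymous and Pareto efficient.

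Take the faces given by Lemma 7 and choose one vertex from each. Let $P$ be the corresponding profile of $n$ voters. The block sizes $\beta_i$ of any one of these faces satisfy $\sum_i(\beta_i-1)\le t$. Two of its vertices therefore have maximum displacement distance at most $t$. Their swap distance is at most $\sum_i\binom{\beta_i}{2}\le t(t+1)/2$, and so their footrule distance is at most $t(t+1)$. Hence $[k]\subseteq M(P)$ in all three cases. ∎

**Corollary 9.** *Consider the maximum displacement distance with any $\delta\ge1$, or the swap distance with $\delta=1$.*

1. *If $n$ is a prime power, the least exposure of an anonymous Pareto efficient rule is exactly $\min\{m,n\delta+1\}$.*
2. *Let $n^*$ be the least $n$ such that every anonymous Pareto efficient rule for $n$ voters has exposure $m$. Then $n^*=(1+o(1))\,m/\delta$ as $m/\delta\to\infty$.*

*Proof.* The first part combines Theorem 2 with Theorem 8 for $q=n$ and $t=\delta$. The same theorems place $n^*$ between $(m-1)/\delta$ and the least prime that is at least $(m-1)/\delta$. The second part follows from the prime number theorem. ∎

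### 4.3 Arbitrary Numbers of Voters

Theorem 8 is weak when all prime power divisors of $n$ are small. For those $n$ we use anonymity in a different way. Suppose some ballots form a path of adjacent swaps. If each of them moves one step along the path, the effect on the multiset of ballots is that of one voter jumping from one end to the other.

We need the KKM lemma [KKM29]. Let $\Delta$ be the simplex of probability vectors on $[k]$, and let $Z_1,\dots,Z_k$ be closed subsets of $\Delta$. The lemma says that if each $\lambda\in\Delta$ lies in some $Z_a$ with $\lambda_a>0$, then the $k$ sets have a common point.

**Theorem 10.** *Let $2\le k\le m$ and $n\ge k^4/2$. Every anonymous Pareto efficient rule for $n$ voters has exposure at least $k$ for the swap distance with $\delta=1$. Hence the same bound holds for the swap and maximum displacement distances with $\delta\ge1$, and for the footrule distance with $\delta\ge2$.*

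*Proof.* As in Theorem 8, we may assume $m=k$. Put $\ell=\lfloor k^2/4\rfloor$.

For $a\ne b$, the ballot $\rho_a$ is the list $I=(a,\dots,b-1)$ followed by the list $J=(b,\dots,a-1)$. The ballot $\rho_b$ is $J$ followed by $I$. Moving $J$ past $I$ takes $|I||J|\le\ell$ adjacent swaps and keeps each list in order. Allowing repetitions, we obtain ballots
$$\rho_a=\gamma_{ab}(0),\ \gamma_{ab}(1),\ \dots,\ \gamma_{ab}(\ell)=\rho_b$$
in $X_{\{a,b\}}$, with consecutive ballots at swap distance at most 1.

For $\lambda\in\Delta$, put $v_a=\lambda_a/\max_b\lambda_b$ and $w_a=\max\{0,2v_a-1\}$. Define $G_0=0$ and
$$G_a=\Big\lfloor n\,\frac{w_1+\dots+w_a}{w_1+\dots+w_k}\Big\rfloor,\qquad R_a=G_a-G_{a-1},$$
$$s_{ab}=\big\lfloor(\ell-1)\min\{1,\ 4v_b,\ \max\{0,8v_a-6\}\}\big\rfloor\qquad(a\ne b).$$
The profile $P(\lambda)$ consists of the following ballots.

- For each ordered pair $a\ne b$, the *row* $\gamma_{ab}(1),\dots,\gamma_{ab}(s_{ab})$.
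- For each $a$, a *reserve* of $R_a-\sum_{b\ne a}s_{ab}$ copies of $\rho_a$.

If $v_a\le3/4$, all rows leaving $a$ are empty, and its reserve has size $R_a$. If $v_a>3/4$, then $w_a>1/2$, so $R_a\ge\lfloor n/(2k)\rfloor\ge k\ell$. Its reserve then has size at least $k\ell-(k-1)(\ell-1)\ge k$. Thus $P(\lambda)$ is well defined, and it has $\sum_aR_a=n$ ballots.

All these ballots lie in $X_S$, where $S=\{a:\lambda_a>0\}$. By (4), the closures of the sets $\{\lambda:r(P(\lambda))=a\}$ satisfy the hypothesis of the KKM lemma. Let $\lambda^*$ be a common point. Every alternative wins at some $P(\lambda)$ with $\lambda$ arbitrarily near $\lambda^*$. It therefore suffices to reach $P(\lambda)$ from $P(\lambda^*)$, up to the order of the ballots, for all $\lambda$ near $\lambda^*$.

Near $\lambda^*$, the floor of a continuous function either equals its value at $\lambda^*$ or is one less. So each row keeps its length or loses one ballot, and each $R_b$ changes by at most one.

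Choose $h$ with $v_h(\lambda^*)=1$. If $v_b(\lambda^*)<1/2$, then $R_b=0$ throughout a neighborhood of $\lambda^*$. For every other $b\ne h$, we have $s_{hb}=\ell-1$ throughout a neighborhood. We change $P(\lambda^*)$ as follows.

1. If the row from $a$ to $b$ must lose a ballot, move each of its ballots one step back along $\gamma_{ab}$. The first of them joins the reserve of $a$.
2. If $b\ne h$ and $R_b$ must increase, move one reserve ballot of $h$ and the whole row from $h$ to $b$ one step forward along $\gamma_{hb}$. The row is restored, and the reserve of $b$ gains a ballot.
3. If $b\ne h$ and $R_b$ must decrease, move one reserve ballot of $b$ and the whole row from $h$ to $b$ one step back along $\gamma_{hb}$.

The reserve of $h$ has at least $k$ ballots, which is enough for all moves of the second kind. In a move of the third kind, the reserve of $b$ is nonempty, since its size is either at least $k$ or equal to $R_b(\lambda^*)\ge1$. No row takes part in two moves, so each voter makes at most one swap.

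All rows, and the reserves of all $b\ne h$, now have their sizes in $P(\lambda)$. So does the reserve of $h$, because the total number of ballots is $n$. ∎

## 5 Conclusion and Future Direction

We asked how far the design of a voting rule can limit a local briber. Under the maximum displacement distance, a dictatorship leaves her at most $\delta+1$ choices. With a prime power number of voters, the best anonymous Pareto efficient rule leaves her $\min\{m,n\delta+1\}$ choices in the worst case. Once $n\ge m^4/2$, every such rule has a profile at which she can elect anyone. This gives a reason to look for computational barriers such as those in [Dey19].

Two questions remain open. The first is whether the formula $\min\{m,n\delta+1\}$ needs $n$ to be a prime power. With six voters and one swap each, we do not know whether some anonymous Pareto efficient rule on seven alternatives has exposure at most six. The second concerns the swap and footrule distances. For a prime power $n$ and sufficiently large $m$, the optimal exposure lies between $\Omega(\delta+n\sqrt\delta)$ and $O(n\delta)$ as $\delta$ grows, and we do not know its order.
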